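# Exact Anytime Fairness in Matroid Bandits: Every Feasible Quota, from the First Round, in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A combinatorial bandit algorithm is *anytime fair* if it has pulled each arm $i$ at least $\lfloor r_it\rfloor$ times by every round $t$. We show that when the actions are the bases of a matroid on $N$ arms, this can be achieved exactly, from the first round, for every feasible rational quota vector $r$. The horizon is unknown, the quotas may use the entire capacity, and each round takes polynomial time with an independence oracle. The best previous polynomial-time scheduler for general matroids may miss a quota by 33 pulls.

We then round online any learner that chooses fractional actions meeting the quotas. The result is exactly anytime fair and, for linear rewards, loses at most $4N^2$ in total. With semi-bandit feedback this gives regret $O(\sqrt{NsT\log T}+N^2)$ against the best fair policy, where $s$ is the capacity left over by the quotas. With full-bandit feedback it gives regret of order $\sqrt T$, up to logarithmic factors and a polynomial in $N$. We also treat arbitrary rewards when the quotas leave slack. Exact anytime fairness can be impossible for paths, and it can force linear regret for non-linear rewards at full load.

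## KEYWORDS

Combinatorial Bandits; Fairness; Matroids; Scheduling

## 1 INTRODUCTION

In a stochastic Combinatorial Multi-Armed Bandit (CMAB) problem, a learner repeatedly selects a set of arms and receives a random reward. Under semi-bandit feedback it sees the reward of each selected arm. Under full-bandit feedback it sees only the total. A learner that only maximizes reward eventually neglects most arms, which is a problem when the arms are workers, advertisers or network links.

Patil et al. [14] introduced anytime fairness for single pulls. Pokhriyal, Jain, Ghalme and Aggarwal [15] extended it to selecting $K$ of $N$ arms. Their framework alternates between fairness rounds and learning rounds, and it accepts any learner. It has three limitations:

- Every quota must be below $1/(2\lceil N/K\rceil)$.
- Fairness starts only after an initial interval.
- Regret is measured against a $(1-\eta)$ fraction of the unconstrained optimum, where $\eta$ is the fraction of rounds that the quotas require. This benchmark vanishes at full load.

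They leave open the action sets given by matroids, spanning trees and paths.

The underlying question is whether fairness in every round costs more than fairness in the long run. For matroids there is an obstacle even when the rewards are known. A fair schedule exists [13], but the known construction solves a problem whose size is the common denominator of the quotas, which is exponential in the input length. The known efficient scheduler has an additive error [2]. At full load there are no spare pulls with which to repay that error.

We overcome this obstacle. Our contributions are as follows.

1. We give a deterministic polynomial-time scheduler that meets every lower quota in every round, for every matroid and every feasible rational quota vector (Theorem 1).
2. We make the scheduler adaptive. It follows any sequence of fractional actions that meet the quotas, remains exactly fair, and has total shortfall at most $4N^2$ forever (Theorem 2).
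3. For linear rewards we obtain regret bounds against the best fair policy under both kinds of feedback. They need no slack and have no approximation factor (Theorem 3).
4. We handle arbitrary rewards below full load (Proposition 1). We also show that the results fail for paths, and for non-linear rewards at full load (Proposition 2).

## 2 RELATED WORK

### 2.1 Fairness in Combinatorial Bandits

Kveton et al. [10] introduced matroid bandits, without quotas. Work on CMAB with quotas has enforced them asymptotically [11], at the end of the horizon [21], in expectation [12], or approximately [19]. The closest anytime guarantees are those of [14, 15]. Our learners are standard optimistic algorithms [1, 6, 10]. The new part is the conversion of their fractional choices into exactly fair pulls.

### 2.2 Scheduling with Quotas

Schedules with $\lfloor x_it\rfloor\le n_{i,t}\le\lceil x_it\rceil$ can be computed efficiently for one pull per round [20] and for $K$ pulls per round [4]. Mendoza-Cadena, Merino, Nielsen and Schewior [13] used matroid intersection to prove that they exist for all matroids. Their algorithm is pseudo-polynomial. Arndt, Moseley and Pruhs [2] achieved $|n_{i,t}-x_it|\le33$ in polynomial time. Theorem 1 makes the lower side exact. It bounds the surplus of an arm only by $N$, so it does not subsume their two-sided bound.

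We use the matroid intersection viewpoint of [13]. Two further ideas appear in [2]: working in the exchange graph of a base of weight at least $1/N$, and making a flow acyclic. Exactness comes from three additional steps:

- a decomposition into clusters that can be scheduled with short lookahead;
- a way to charge less than one pull of rounding error to each cluster;
- a local rescheduling that absorbs this error.

Adaptively chosen rates are studied in cup games [7, 9], where the aim is a small backlog rather than an exact quota. Our invariant on sums of lags is in the style of those analyses.

## 3 PROBLEM FORMULATION

The arms are $[N]$, with $N\ge2$. The actions are the bases of a matroid $M$ with rank function $\rho$ and rank $K\ge1$, given by an independence oracle. Examples are the $K$-subsets and the spanning trees of a graph. Write $x(A)=\sum_{i\in A}x_i$. The convex hull of the bases is

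$$P=\{x:\ x([N])=K,\ \ x(A)\le\rho(A)\text{ for all }A\}.$$

Put $\sigma_x(A)=\rho(A)-x(A)$, and call $A$ *tight* for $x$ if $\sigma_x(A)=0$. For $x\in P$, tight sets are closed under union and intersection. We use the standard polynomial-time algorithms for matroid intersection, submodular minimization and decomposition into bases [18].

### 3.1 Fairness Requirement

Let $B_t$ be the base pulled in round $t$, and let $n_{i,t}$ count the pulls of arm $i$ through round $t$.

**Definition 1.** An algorithm is *anytime fair* for $r\in\mathbb Q_{\ge0}^N$ if, on every sample path, $n_{i,t}\ge\lfloor r_it\rfloor$ for all $i$ and all $t\ge1$.

Call $r$ *feasible* if $P_r=\{x\in P:x\ge r\}$ is nonempty. Feasibility is necessary even for long-run fairness, since every limit point of $n_t/t$ then lies in $P_r$. The *load* is the least $\eta$ such that $r\le\eta x$ for some $x\in P$. For $K$-subsets it equals the $\eta$ of [15]. The *spare capacity* is $s=K-r([N])$.

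### 3.2 Regret

Each round draws an independent reward vector in $[0,1]^N$ with mean $\mu$. The learner earns the sum over $B_t$. We compare it with the best policy that is fair only in the long run:

$$\mathcal R(T)=T\cdot\mathrm{OPT}-\sum_{t\le T}\mu(B_t),\qquad \mathrm{OPT}=\max_{x\in P_r}\mu\cdot x .$$

Mixing a fair point with the best base shows that $\mathrm{OPT}\ge(1-\eta)\max_B\mu(B)$. So this benchmark is at least as large as the one in [15].

## 4 `EXACT-CMAB`: A FRAMEWORK FOR FAIR MATROID BANDITS

The framework has two layers. The lower layer is a scheduler for fixed rates $x\in P$. The upper layer follows that scheduler on each arm until the arm has accumulated a surplus, and then lets the learner control the arm.

The scheduler cannot look ahead for a full period. If every nonempty proper set has noticeable slack $\sigma_x$, a short lookahead suffices. The difficulty comes from nearly tight sets, across which a pull must be transferred once in an exponentially long time. We therefore split the arms into clusters with noticeable internal slack, and treat the rare transfers between clusters separately.

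*Connection to scheduling with deadlines.* For $d\in\mathbb Z_{\ge0}^N$ define

$$L_t(d)=\{i:d_i\ge t\},\qquad \hat\rho(d)=\sum_{t\ge1}\rho(L_t(d)).$$

For $x\in P$ we have

$$\hat\rho(d)-x\cdot d=\sum_{t\ge1}\sigma_x(L_t(d))\ge0.\tag{1}$$

**Lemma 1.** *Let $0\le a<b$ be integers, and let $n\in\mathbb Z^N$ satisfy $n([N])=aK$. Let integer requirements $q_i(t)$ be given for $a<t\le b$, and put $q_i(a)=n_i$. There are bases $B_{a+1},\dots,B_b$ with*

$$n_i+|\{\tau\in(a,t]:i\in B_\tau\}|\ge q_i(t)\qquad\text{for all }i\text{ and }a<t\le b$$

*if and only if*

$$\sum_iq_i(d_i)\le\hat\rho(d)\qquad\text{for all }d\in\{a,\dots,b\}^N.\tag{2}$$

*If they exist, they can be found in time polynomial in $N$, $b-a$ and the bit length of the numbers.*

*Proof.* If the bases exist, the left side of (2) is at most $aK+\sum_{t=a+1}^b|B_t\cap L_t(d)|\le\hat\rho(d)$.

Conversely, for each integer $k$ with $n_i<k\le\max_tq_i(t)$, create a job for arm $i$. Its deadline is the first $t$ with $q_i(t)\ge k$. It can be served by any pair $(i,\tau)$ with $\tau>a$ and $\tau$ at most the deadline. Give the pairs the direct sum of $b-a$ copies of $M$.

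Rado's theorem [16] states that the jobs have distinct, independent representatives if every set $J$ of jobs can be served by a set of pairs whose rank is at least $|J|$. Given $J$, let $d_i$ be the latest deadline of a job of arm $i$ in $J$, with $d_i=a$ if there is none. Then

$$|J|\le\sum_i(q_i(d_i)-n_i)\le\hat\rho(d)-aK,$$

and the last expression is the rank of the pairs available to $J$. Matroid intersection finds the representatives. Extend the arms chosen in each round to a base. ∎

We also use a simple bound on surpluses. If $x\in P$, $n([N])=Kt$ and $n_i\ge\lfloor x_it\rfloor$ for all $i$, then every set $D$ satisfies

$$\sum_{i\in D}(n_i-x_it)=\sum_{i\notin D}(x_it-n_i)\le N.\tag{3}$$

## 5 THE ALGORITHM: `EXACT-CMAB`

Fix $W=2N^2$ and $\theta=1/(2N^4)$. For weights $\phi$ on arcs between arms, let $(\partial\phi)_i$ be the weight entering $i$ minus the weight leaving $i$.

> **Algorithm 1: `Schedule`$(M,x)$**
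>
> 1. Use Lemma 3 to write $x=y+\partial\phi$. Here $y$ splits over clusters, and $\phi$ is a small flow on a forest $F$ of arcs between clusters.
> 2. Root each tree of clusters. If $w_e$ clusters lie below arc $e$, give the end of $e$ in the parent cluster the *allowance* $w_e/N$. Give its other end the allowance $1-w_e/N$. Write $\alpha_{e,i}$ for the allowance of $e$ at arm $i$.
> 3. Set $\beta_i=\sum_{e\ni i}(\alpha_{e,i}+W\phi_e)$. For $e=(u,v)$, set $m_e(t)=\lfloor\phi_et+\alpha_{e,u}\rfloor$.
> 4. Use Lemma 2 on each cluster to generate a *virtual* schedule with counts $c_i(t)\ge\lfloor y_it+\beta_i\rfloor$. Put $z(t)=c(t)+\partial m(t)$.
> 5. For $a=0,W,2W,\dots$, use Lemma 1 to find $W$ bases that take the counts from $z(a)$ to $z(a+W)$ and meet $\lfloor x_it\rfloor$ in between. Output these bases.

For the upper layer, let $\bar x$ be the point of $P_r$ closest to $r$ in Euclidean distance, and put $g=\bar x-r$. The set $P_r-r$ is the base polytope of a polymatroid, and $g$ is its lexicographically optimal base. It is computable in polynomial time [8].

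Every level set $\{i:g_i<\lambda\}$ is tight for $\bar x$. Indeed, if $g_i<g_j$, some tight set contains $i$ but not $j$. Otherwise, moving a little mass from $j$ to $i$ would give a closer point of $P_r$. Unions of intersections of these tight sets give the level sets.

Let $M^\circ$ be the direct sum of the minors of $M$ between consecutive level sets. Its base polytope contains $\bar x$. Each of its bases is a base of $M$ that spans every level set.

> **Algorithm 2: `Exact-CMAB`**
>
> Let $R_1,R_2,\dots$ be the output of `Schedule`$(M^\circ,\bar x)$. In round $t$:
>
> 1. Receive a request $x_t\in P_r$ from the learner.
> 2. Let $A_t=\{i:(t-1)g_i<2N\}$. Arms outside $A_t$ are *free*. A newly free arm receives lag $\ell_i=0$.
> 3. Set $\hat x_t=\bar x$ on $A_t$. On the free arms, let $\hat x_t$ be a point of the base polytope of $M/A_t$ with $r\le\hat x_t\le x_t$.
> 4. Run the greedy algorithm on $M/A_t$ in nonincreasing order of lag, obtaining a base $G_t$.
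> 5. Pull $B_t=(R_t\cap A_t)\cup G_t$. For each free arm, add $\hat x_{t,i}-\mathbf 1[i\in G_t]$ to $\ell_i$.

Neither algorithm uses the horizon.

## 6 THEORETICAL ANALYSIS

We begin with the scheduler.

**Theorem 1.** *For every matroid and every rational $x\in P$, Algorithm 1 outputs bases with $n_{i,t}\ge\lfloor x_it\rfloor$ for all $i$ and all $t\ge1$. It is deterministic, and it computes $B_t$ in time polynomial in $N$, the bit length of $x$, and $\log t$.*

The proof needs two lemmas. The first shows that internal slack makes a short lookahead sufficient. It also shows that a cluster can meet slightly raised requirements, provided the raises sum to less than one.

**Lemma 2.** *Let $y$ be a rational point in the base polytope of a matroid on a set $C$ of at most $N$ arms. Suppose that $\sigma_y(D)\ge\theta$ for every nonempty $D\subsetneq C$. Let $\beta\ge0$ be rational with $\beta(C)<1$. Then an infinite sequence of bases with counts at least $\lfloor y_it+\beta_i\rfloor$ can be generated in polynomial time per round.*

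*Proof.* Put $H=N/\theta=2N^5$. At each time $a\in\{0,H,2H,\dots\}$, we use Lemma 1 to plan the next $2H$ rounds, and we output the first $H$ of them. We must show that such a plan exists.

Let $n$ be the current counts. Let $q_i(a)=n_i$, and let $q_i(t)=\lfloor y_it+\beta_i\rfloor$ for $t>a$. Take $d\in\{a,\dots,a+2H\}^C$, and put $D=\{i:d_i=a\}$. By (1),

$$\sum_iq_i(d_i)-\hat\rho(d)\le\sum_{i\in D}(n_i-y_ia)+\beta(C)-\sum_t\sigma_y(L_t(d)).\tag{4}$$

The left side is an integer, so (2) holds whenever the right side is below one. There are three cases.

- Suppose $a=0$ or $D=\emptyset$. The first sum on the right of (4) is zero, so the right side is at most $\beta(C)<1$.
- Suppose $a>0$ and $\max_id_i\le a+H$. The unused half of the previous plan meets all requirements through round $a+H$. The necessity part of Lemma 1 gives (2).
- Otherwise $D\ne\emptyset$ and $\max_id_i>a+H$. The sets $L_t(d)$ with $a<t\le a+H$ are nonempty and proper, so their slacks sum to at least $\theta H=N$. By (3), the first sum on the right of (4) is at most $N$. The right side is again below one. ∎

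The second lemma produces clusters to which Lemma 2 applies. The flow between clusters is not required to be small compared with $\theta$. This lets $\theta$ be inverse polynomial even when the slacks of $x$ occur at many different scales.

**Lemma 3.** *Given rational $x\in P$, one can compute in polynomial time an ordered partition $C_1,\dots,C_p$ of $[N]$, a point $y\in P$, and positive weights $\phi$ on a set $F$ of arcs, with the following properties. Write $U_j=C_1\cup\dots\cup C_j$ and $U_0=\emptyset$.*

*(a) $x=y+\partial\phi$ and $\|\phi\|_1\le(N-1)\theta$.*

*(b) Every $U_j$ is tight for $y$, and $\sigma_y(U_{j-1}\cup D)\ge\theta$ for every nonempty $D\subsetneq C_j$.*

*(c) The arcs of $F$ join distinct clusters. After each cluster is contracted, they form a forest when directions are ignored.*

*(d) If $(u,v)\in F$, $v\in A$ and $u\notin A$, then $\sigma_x(A)\ge1/N$.*

*Proof.* Write $x$ as a convex combination of at most $N$ bases, and let $B^*$ be one of weight at least $1/N$. Its *exchange graph* has an arc $(u,v)$ whenever $u\in B^*$, $v\notin B^*$ and $B^*-u+v$ is a base. Call a set $A$ *closed* if no arc enters it.

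If $A$ is closed, then $B^*\cap A$ spans $A$, so $|B^*\cap A|=\rho(A)$. If an arc $(u,v)$ enters $A$, then $(B^*\cap A)+v$ is independent, so $|B^*\cap A|\le\rho(A)-1$. Hence

$$\sigma_x(A)\ge1/N\qquad\text{if }A\text{ is not closed}.\tag{5}$$

Let $\Psi$ be the polytope of nonnegative arc weights $\psi$ with $\mathbf 1_{B^*}+\partial\psi=x$. By Brualdi's theorem [5], for every base $B$ the exchange graph contains a perfect matching from $B^*\setminus B$ to $B\setminus B^*$. Averaging these matchings shows that $\Psi$ is nonempty.

*Construction.* Start with a single cluster and repeat two steps.

1. Choose a vertex $\psi$ of $\Psi$ that minimizes the total weight of the arcs between distinct clusters. Break ties by lexicographically minimizing the weights of those arcs, in a fixed order.
2. Look for a cluster $C$ and a nonempty $D\subsetneq C$ such that no arc goes from $C\setminus D$ to $D$, and the arcs from $D$ to $C\setminus D$ have total weight below $\theta$. If there is one, replace $C$ by $D,\ C\setminus D$, in that order. Otherwise stop.

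Step 1 is linear programming. Step 2 is a minimum cut computation in which each reversed arc has infinite capacity. There are at most $N-1$ splits, and all prefixes $U_j$ remain closed. A split adds less than $\theta$ to the weight between clusters, and reoptimizing does not increase that weight.

At termination, let $\phi$ be the part of $\psi$ between clusters, with support $F$. Put $\psi^0=\psi-\phi$ and $y=\mathbf 1_{B^*}+\partial\psi^0$. Property (a) follows, and (d) follows from (5).

*Property (b).* If $A$ is closed, then $\sigma_y(A)$ is the $\psi^0$-weight leaving $A$, which is nonnegative. If $A$ is not closed, then

$$\sigma_y(A)\ge1/N-\|\phi\|_1\ge\theta .$$

Also $y([N])=K$, so $y\in P$. No $\psi^0$-weight leaves $U_j$, so $U_j$ is tight. If $U_{j-1}\cup D$ is closed, its slack is at least $\theta$ because $D$ was not split off. If it is not closed, the last display applies.

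*Property (c).* Within a cluster $C$, form the residual graph consisting of all arcs and the reversals of the arcs of positive weight. It is strongly connected. Otherwise no residual arc would enter some nonempty $D\subsetneq C$, and step 2 would split off $D$.

Suppose that $F$ contains a cycle of clusters, possibly formed by two parallel arcs. Join consecutive arcs of this cycle by residual paths inside the clusters. We can then push a small amount of flow around the cycle in either direction while staying in $\Psi$. The two pushes change $\phi$ by opposite nonzero vectors. One of them therefore improves the lexicographic objective in step 1, a contradiction. ∎

**Proof of Theorem 1.**

*The virtual schedule exists.* Consider a cluster whose subtree contains $w$ clusters. The arcs to its children give it total allowance $(w-1)/N$. The arc to its parent, if there is one, gives it $1-w/N$. Its total allowance is therefore at most $1-1/N$, and

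$$\beta(C_j)\le1-\frac1N+W\|\phi\|_1\le1-\frac1N+\frac{N-1}{N^2}<1 .$$

By Lemma 3(b), Lemma 2 applies to $y$ on each minor $(M|U_j)/U_{j-1}$. A union of one base from each of these minors is a base of $M$. Thus $c(t)$ is the count vector of a sequence of bases of $M$.

*Transfers preserve the quotas.* The two allowances of an arc $e=(u,v)$ lie in $(0,1)$ and sum to one. Hence $m_e$ is nondecreasing, $m_e(0)=0$, and

$$\phi_et-\alpha_{e,v}<m_e(t)\le\phi_et+\alpha_{e,u}.$$

Fix $t$, and let $\nu_e=m_e(t_e)$ for arbitrary times $t_e$ with $|t_e-t|\le W$. Then $(\partial\nu)_i\ge(\partial\phi)_it-\beta_i$. Since $(\partial\nu)_i$ is an integer,

$$c_i(t)+(\partial\nu)_i\ \ge\ \lfloor y_it+\beta_i+(\partial\nu)_i\rfloor\ \ge\ \lfloor x_it\rfloor.\tag{6}$$

In particular $z_i(t)\ge\lfloor x_it\rfloor$. Also $z(0)=0$, and the entries of $z(t)$ sum to $Kt$.

*Every episode can be scheduled.* Let $b=a+W$. Put $q(a)=z(a)$ and $q(b)=z(b)$, and put $q_i(t)=\lfloor x_it\rfloor$ for $a<t<b$. We check (2) for $d\in\{a,\dots,b\}^N$.

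First suppose that some arc $(u,v)\in F$ has $d_u=a$ and $d_v=b$. Then $W$ of the sets $L_t(d)$ contain $v$ but not $u$. By (1) and Lemma 3(d),

$$\hat\rho(d)\ge x\cdot d+W/N=x\cdot d+2N.$$

Applying (3) at times $a$ and $b$ gives $\sum_iq_i(d_i)\le x\cdot d+2N$. So (2) holds.

Now suppose that there is no such arc. For $e=(u,v)\in F$, set $\nu_e=m_e(b)$ if $d_v=b$, and $\nu_e=m_e(a)$ otherwise. We claim that $q_i(d_i)\le c_i(d_i)+(\partial\nu)_i$ for every $i$.

- If $a<d_i<b$, this is (6).
- If $d_i=a$, every arc incident to $i$ has $\nu_e=m_e(a)$, so equality holds.
- If $d_i=b$, the arcs entering $i$ have $\nu_e=m_e(b)$, and the arcs leaving $i$ have $\nu_e\le m_e(b)$. Thus $(\partial\nu)_i\ge(\partial m(b))_i$.

The entries of $\partial\nu$ sum to zero. Therefore

$$\sum_iq_i(d_i)\le\sum_ic_i(d_i)\le\hat\rho(d),$$

where the last step is the necessity part of Lemma 1 for the virtual schedule.

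Lemma 1 now supplies the episode. Its final counts dominate $z(b)$ and have the same sum, so they equal $z(b)$. Every planning window has polynomial length, which gives the running time. ∎

We next show that exact fairness leaves the learner almost complete freedom.

**Theorem 2.** *Let $r$ be feasible. Let the rational requests $x_1,x_2,\dots\in P_r$ be chosen adaptively in any manner, and put $X_t=\sum_{\tau\le t}x_\tau$. Algorithm 2 is anytime fair, and*

$$\sum_i\kappa_i\le4N^2,\qquad\text{where }\ \kappa_i=\sup_{t\ge0}\,(X_{i,t}-n_{i,t}).$$

*Consequently $\|X_t-n_t\|_1\le8N^2$, and $\mu\cdot(X_t-n_t)\le4N^2$ for all $\mu\in[0,1]^N$. Round $t$ takes time polynomial in $N$, $\log t$, and the bit length of a common denominator of $r,x_1,\dots,x_t$.*

*Proof. The algorithm is well defined.* The set $A=A_t$ is a level set of $g$. So $R_t\cap A$ is a base of $M|A$, and $B_t$ is a base of $M$.

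For step 3, note that $A$ is tight for $\bar x$ and $r\le\bar x$. The restriction of $r$ to the free arms therefore lies in the independence polytope of $M/A$. Raise its coordinates one at a time, as far as possible, without exceeding $x_t$ or leaving this polytope. Each raise is a submodular minimization. By the rank formula for polymatroids [18], the resulting vector has sum

$$\min_{D\subseteq[N]\setminus A}\big\{\rho(A\cup D)-\rho(A)+x_t([N]\setminus(A\cup D))\big\}\ \ge\ K-\rho(A).$$

Hence it lies in the base polytope of $M/A$.

*The lags are bounded.* When $f$ arms are free, put $h(k)=2k(f-k)$. We claim that $\ell(D)\le h(|D|)$ for every set $D$ of free arms. Adding an arm with zero lag preserves this claim.

Consider an update. Let $|D|=k$, let $Q$ consist of the first $k$ arms in the greedy order, and put $j=|D\setminus Q|=|Q\setminus D|$. Let $\rho'$ be the rank function of $M/A_t$. The greedy base satisfies $|G_t\cap Q|=\rho'(Q)$. So the update increases $\ell(D)$ by at most

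$$\rho'(D)-|G_t\cap D|\le(\rho'(Q)+j)-(\rho'(Q)-j)=2j.$$

Before the update,

$$2\ell(D)\le\ell(D)+\ell(Q)=\ell(D\cap Q)+\ell(D\cup Q)\le h(k-j)+h(k+j)=2h(k)-4j^2.$$

Since $2j^2\ge2j$, the claim is preserved. In particular, $\ell_i\le2(N-1)$ at all times.

*Fairness.* The sets $A_t$ decrease with $t$. Until arm $i$ is free, it follows the reference schedule, so $n_{i,t}\ge\lfloor\bar x_it\rfloor\ge\lfloor r_it\rfloor$. Combining this with the bound on lags gives, for all $t$,

$$n_{i,t}>\sum_{\tau\le t}\hat x_{\tau,i}-(2N-1).\tag{7}$$

If arm $i$ becomes free in round $t_0+1$, then $t_0g_i\ge2N$. For $t>t_0$, the sum in (7) is at least $r_it+t_0g_i$. Hence $n_{i,t}>r_it$.

*Tracking.* The vectors $x_t$ and $\hat x_t$ have the same sum. Moreover $\hat x_t\le x_t$ on the free arms, and $\hat x_t-x_t\le g$ on $A_t$. Therefore

$$\sum_i(x_{t,i}-\hat x_{t,i})^+=\sum_i(\hat x_{t,i}-x_{t,i})^+\le g(A_t).$$

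An arm with $g_i>0$ belongs to $A_t$ for $\lceil2N/g_i\rceil$ rounds, and $g_i\le1$. So $\sum_tg(A_t)\le N(2N+1)$. Together with (7), this gives

$$\sum_i\kappa_i\le N(2N+1)+N(2N-1)=4N^2.$$

The two consequences follow because $X_t$ and $n_t$ have the same sum. ∎

We now supply the learners.

**Theorem 3.** *For every matroid, every feasible $r$ and linear rewards, there are anytime fair algorithms with the following guarantees. They do not know $T$, and they use polynomially many arithmetic operations and oracle calls per round.*

*(a) With semi-bandit feedback,*

$$\mathbb E\,\mathcal R(T)\le4\sqrt{2NsT\ln T}+12N^2 .$$

*If every $r_i$ is positive, then also $\sup_T\mathbb E\,\mathcal R(T)<\infty$.*

*(b) With full-bandit feedback and any given $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T$,*

$$\mathcal R(T)=O\big(KN^{3/2}\Lambda\sqrt T+KN^4\Lambda^{3/2}\big),\qquad\Lambda=\ln(2T/\delta).$$

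*Proof.* Both learners send their requests to Algorithm 2, which guarantees fairness. Linear functions are maximized over $P_r$ by the polymatroid greedy algorithm. Its output depends only on the order of the weights, and it has the same common denominator as $r$. Let $x^*$ attain OPT.

(a) Let $\hat\mu_i$ be the empirical mean of arm $i$. Define

$$I_{i,t}=\min\big\{1,\ \hat\mu_i+\sqrt{2\ln t/n_{i,t-1}}\big\},$$

with $I_{i,t}=1$ for an arm not yet pulled. Request the greedy maximizer $x_t$ of $I_t\cdot x$ over $P_r$. By Theorem 2,

$$\mathcal R(T)\le4N^2+\sum_{t\le T}\mu\cdot(x^*-x_t).$$

Call round $t$ *good* if every empirical mean is within $\sqrt{2\ln t/n_{i,t-1}}$ of its true mean. By Hoeffding's inequality and a union bound, round $t$ is bad with probability at most $2Nt^{-3}$. A bad round contributes at most $s\le N$ to the sum. So the bad rounds contribute at most $3N^2$ in expectation.

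In a good round $I_t\ge\mu$. Since $x^*\ge r$, we have $\mu\cdot(x^*-r)\le I_t\cdot(x_t-r)$, and hence

$$\mu\cdot(x^*-x_t)\le\sum_i(x_{t,i}-r_i)\min\big\{1,\ 2\sqrt{2\ln T/n_{i,t-1}}\big\}.$$

Put $Y_{i,t}=X_{i,t}-r_it$. This is nondecreasing in $t$, and $n_{i,t-1}\ge Y_{i,t}-1-\kappa_i$. Comparing the sum over rounds with an integral, arm $i$ contributes at most

$$\kappa_i+1+\int_0^{Y_{i,T}}2\sqrt{2\ln T/u}\;du=\kappa_i+1+4\sqrt{2Y_{i,T}\ln T}.$$

Now use $\sum_iY_{i,T}=sT$, the Cauchy–Schwarz inequality and $\sum_i\kappa_i\le4N^2$. This gives the stated bound.

If all quotas are positive, then $n_{i,t}\ge\lfloor r_it\rfloor$ makes all confidence widths tend to zero deterministically. After a finite time, every good round orders arms with distinct means correctly, and $x_t$ is optimal. The expected regret is therefore bounded.

(b) Let $V_t=KI+\sum_{\tau\le t}\mathbf 1_{B_\tau}\mathbf 1_{B_\tau}^\top$, and let $\hat\mu_t$ be the corresponding ridge estimate. The noise is conditionally $K/2$-subgaussian. By [1, Theorem 2], with probability at least $1-\delta$, for all $t$,

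$$\|\hat\mu_t-\mu\|_{V_t}\le\gamma_t:=\tfrac K2\sqrt{N\ln(1+t)+2\ln(1/\delta)}+\sqrt{KN}.$$

Work in phases, as in [1]. Let $V,\hat\mu,\gamma$ be the values at the start of a phase. As in [6], consider the $2N$ points obtained from $\hat\mu$ by adding or subtracting a column of $\sqrt N\gamma V^{-1/2}$. Their convex hull contains the confidence ellipsoid. Choose one of these points $\tilde\mu$, and a greedy vertex $x\in P_r$, to maximize $\tilde\mu\cdot x$. Then

$$\tilde\mu\cdot x\ge\mathrm{OPT},\qquad\|\tilde\mu-\mu\|_V\le2\sqrt N\gamma .$$

Request $x$ until the determinant of $V_t$ exceeds $2\det V$. There are $O(N\Lambda)$ phases up to time $T$. The regret of a phase is at most

$$\sum_t(\tilde\mu-\mu)\cdot\mathbf 1_{B_t}+\tilde\mu\cdot\sum_t(x-\mathbf 1_{B_t}).$$

By Theorem 2, the second term is at most $16N^2\|\tilde\mu\|_\infty\le16N^2(1+2\sqrt N\gamma_T)$.

Within a phase, $V\preceq V_{t-1}$ and $\det V_{t-1}\le2\det V$, so $V_{t-1}\preceq2V$. Each summand of the first term is therefore at most $2\sqrt{2N}\gamma_T\|\mathbf 1_{B_t}\|_{V_{t-1}^{-1}}$. The elliptical potential lemma [1, Lemma 11] gives

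$$\sum_{t\le T}\|\mathbf 1_{B_t}\|^2_{V_{t-1}^{-1}}\le2N\ln(1+T).$$

Apply Cauchy–Schwarz, sum over the phases, and substitute $\gamma_T=O(K\sqrt{N\Lambda})$. ∎

*Tightness of the regret.* Let $1\le s\le K$ be an integer, let $N\ge2K$, and let $T\ge N$. Take $K-s$ arms that belong to every base, and give them quota one. Divide the other arms evenly into $s$ groups with zero quotas, and allow one pull per group. Each group is an ordinary bandit with at least $\max\{2,N/(2s)\}$ arms. Applying the lower bound of [3] with independent priors on the groups gives regret $\Omega(\sqrt{NsT})$. For these parameters, the leading term of Theorem 3(a) is thus optimal in the worst case up to a factor $O(\sqrt{\log T})$.

## 7 DISCUSSION AND APPLICATION

Table 1 compares the guarantees.

**Table 1: Guarantees that hold round by round.**

| Result | Actions | Quotas | Guarantee | Time per round | Regret benchmark |
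|---|---|---|---|---|---|
| [15] | $K$-subsets | each below $1/(2\lceil N/K\rceil)$ | exact after an initial interval | polynomial | at most $(1-\eta)$ of the optimum; general rewards |
| [13] | matroid bases | all feasible | exact, two-sided | pseudo-polynomial | no learning |
| [2] | matroid bases | all feasible | two-sided error 33 | polynomial | no learning |
| Theorems 1–3 | matroid bases | all feasible | exact lower quota from round 1 | polynomial | best fair policy; linear rewards |

*Arbitrary rewards.* Below full load, Theorem 1 gives a simple wrapper that works for any reward function and any feedback.

**Proposition 1.** *Suppose $r\le\eta x'$ for a given rational $x'\in P$ and a rational $\eta<1$. Let $\mathcal L$ be any algorithm that pulls bases. Let $\Delta_T\ge0$ be its largest deficit $r_i\tau-n_{i,\tau}$ over its first $T$ rounds. There is an anytime fair algorithm that runs $\mathcal L$ unchanged, except that it pauses $\mathcal L$ for at most $(\Delta_T+2)\lceil2N/(1-\eta)\rceil$ of the first $T$ rounds.*

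*Proof.* Discard the arms that belong to no base, since their quotas are zero. Choose one base containing each remaining arm, and let $x''$ be their average. Then $x=\eta x'+(1-\eta)x''$ satisfies $x_i\ge r_i+(1-\eta)/N$.

A *refill* consists of the first $\lceil2N/(1-\eta)\rceil$ rounds of `Schedule`$(M,x)$. During a refill, each surplus $n_{i,t}-r_it$ stays strictly above its starting value minus one. By the end, it has risen by at least one.

Call $\mathcal L$ whenever all surpluses are at least one, and run a refill otherwise. Every refill starts with nonnegative surpluses, so all surpluses always exceed $-1$. This is anytime fairness. After $k$ refills, all surpluses are at least $k-\Delta_T$ until the next refill begins. Hence there are at most $\Delta_T+2$ refills. ∎

For example, suppose $\mathcal L$ samples each base from a distribution with marginals in $P_r$. Azuma's inequality then gives $\Delta_T=O(\sqrt{T\log(NT)})$ with high probability.

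*Paths and non-linear rewards.* Neither the matroid assumption nor linearity at full load can simply be dropped.

**Proposition 2.** *(a) For infinitely many $N$, there is an acyclic digraph with $N$ arcs and a feasible quota vector for its source–sink paths such that every schedule has a deficit $r_it-n_{i,t}=\Omega(\log N)$ for some arc and round.*

*(b) For the spanning trees of $K_4$, there are feasible quotas and a monotone submodular reward for which every anytime fair schedule earns $2/3$ of the best long-run fair reward.*

*Proof.* (a) Take directed paths $u_0,\dots,u_{m-1}$ and $v_0,\dots,v_{m-1}$, joined by the rungs $(u_j,v_j)$. A path from $u_0$ to $v_{m-1}$ is determined by the index of its rung. Let $r$ be the arc marginals of a uniformly random such path.

The arc $(v_{j-1},v_j)$ is used exactly when the index is below $j$. The arc $(u_{j-1},u_j)$ is used exactly when it is not. So if all deficits are at most $D$, the number of indices below $j$ in the first $t$ rounds is within $D$ of $tj/m$.

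Divide the first $m$ indices by $m$, obtaining $\xi_1,\dots,\xi_m\in[0,1)$. For all $t\le m$ and $\lambda\in[0,1]$,

$$\big|\,|\{\tau\le t:\xi_\tau<\lambda\}|-t\lambda\,\big|\le D+1.$$

Schmidt's theorem [17] states that, for any $m$ points, the maximum of the left side is $\Omega(\log m)$. Finally, $N=3m-2$.

(b) Give each edge quota $1/2$. Let the reward of a tree be the number of perfect matchings of $K_4$ that it meets. A star earns $3$, and a uniformly random star meets the quotas.

Anytime fairness forces the trees in rounds $2k-1$ and $2k$ to be complementary. The complement of a star is a triangle, so no star is ever pulled. Every other spanning tree is a path and earns $2$. ∎

## 8 CONCLUSION AND FUTURE WORK

For linear rewards on a matroid, exact fairness in every round costs at most an additive $4N^2$ over fairness of the fractional choices. This holds for every feasible quota vector, with polynomial time per round. It answers the question of [15] for matroids and spanning trees under linear rewards, and Proposition 2 shows that the exact guarantee cannot hold for paths in general.

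The scheduler plans $4N^5$ rounds ahead, and a practical implementation would need a shorter window. Applying Theorem 1 to the dual matroid gives exact upper quotas in place of lower quotas. We do not know how to meet both exactly in polynomial time. The optimal dependence on $N$ under full-bandit feedback also remains open.
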